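# Randomized Language Generation with Replay: How Far Can Randomness Prevent Model Collapse?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When generated text re-enters the training stream, a generator may mistake its own errors for evidence. Racca, Valko and Sanyal modeled this as *language generation with replay*. They exhibited a class that is generatable in the limit but defeats every deterministic generator under replay, and they left randomized generators open.

We show that randomization defeats their example, and we construct a generatable class on which every randomized generator has worst-case success probability zero under replay. Any such example must shatter an infinite set: every other generatable class can be generated under replay with probability $1-\delta$, for every $\delta>0$, using a random watermark.

This positive result is sharp in two further ways, even for bounded VC dimension. First, $\delta$ cannot be zero. Second, one class can be generated under replay with probability one, while every generator that flips only finitely many coins has worst-case success probability zero.

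## 1 Introduction

Training on machine-generated text can degrade a language model, an effect known as *model collapse* (Shumailov et al., 2024). Racca, Valko and Sanyal (2026), henceforth RVS, study this feedback in the framework of *language generation in the limit* (Kleinberg and Mullainathan, 2024). An adversary enumerates an unknown language and may insert the generator's earlier outputs into the stream. The generator must eventually produce only unseen members of the language.

RVS prove that countable classes survive replay (their Theorem 6.1), and that some uncountable generatable class does not (their Theorem 6.6). Their separation uses determinism: the adversary computes a particular output of the generator and then builds the target around it. Deployed models sample their outputs, and RVS list randomized generators among their open directions.

> **Question.** If a class is generatable from clean data, can a generator protect itself from replay by randomizing its outputs?

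It cannot in general, but it can whenever the class shatters no infinite set. Table 1 summarizes the results.

**Table 1.** Does every generatable class of the given kind remain generatable under replay? Numbers refer to theorems.

| Requirement | Countable | Finite VC dimension | No infinite shattered set | General |
|---|---|---|---|---|
| Deterministic | ✓ (RVS) | ✗ (6.1) | ✗ (6.1) | ✗ (RVS) |
| Finitely many coins, some positive guarantee | ✓ (RVS) | ✗ (6.1) | ✗ (6.1) | ✗ (6.1) |
| Probability $1$ | ✓ (RVS) | ✗ (6.5) | ✗ (6.5) | ✗ (5.1) |
| Probability $1-\delta$, for every $\delta>0$ | ✓ (RVS) | ✓ (4.2) | ✓ (4.2) | ✗ (5.1) |
| Some positive guarantee | ✓ (RVS) | ✓ (4.2) | ✓ (4.2) | ✗ (5.1) |

Section 2 reviews earlier work, and Section 3 gives the model and the contributions. Section 4 constructs the randomized generators. Section 5 proves the general lower bound, and Section 6 proves the lower bounds for bounded VC dimension. Section 7 concludes.

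## 2 Related Work

**Generation in the limit.** Raman, Li and Tewari (2025) extended the framework to uncountable classes. Li, Han, Jiang and Gao (2026) characterized generatability by finite witnesses, and our positive results start from their theorem. They also showed that the finite traces of a class do not determine whether it is generatable. We show that, once a class is generatable, a condition on its finite traces protects it from replay. Hanneke et al. (2025) and Bai et al. (2026) proved that generatability is not closed under finite unions. Lemma 5.3 is a probabilistic, iterated form of their diagonalizations.

**Contamination and replay.** Raman and Raman (2025), Bai et al. (2026) and Mehrotra et al. (2026a) study errors inserted from outside. RVS is the closest work to ours. We use two of its ideas: an element that the generator never outputs can be trusted, and a replayed marker can hide which subclass contains the target. Li and Zhang (2026) reduced the RVS counterexample for *proper* generation from four languages to three, and characterized the finite classes that are properly generatable with replay. Those results also concern deterministic generators.

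**Randomization.** Randomized generators have been studied for density (Cai et al., 2026) and privacy (Mehrotra et al., 2026b). In the identification of functions in the limit, any fixed positive success probability can be simulated by a finite team of deterministic learners (Pitt, 1989). Theorem 6.1 shows that the analogue fails under replay, even for probability one. Restricting outputs to a random "green list" is an idea from watermarking (Kirchenbauer et al., 2023).

## 3 Setup and Results

### 3.1 Problem Setup

Write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $[n]=\{1,\dots,n\}$. A *class* $\mathcal H$ is a family of infinite subsets, called *languages*, of a countable domain $\mathcal X$. A deterministic generator maps examples $x_{1:t}$ to an output $o_t\in\mathcal X$. It *succeeds* on a stream, for the target $K$, if
$$o_t\in K\setminus\{x_1,\dots,x_t\}\qquad\text{for all sufficiently large }t.$$
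The class is *generatable* if one deterministic generator succeeds on every enumeration of every $K\in\mathcal H$. Enumerations may contain repetitions.

Following RVS, an *enumeration with replay* for $K$ contains every element of $K$ and satisfies $x_t\in K\cup\{o_s:s<t\}$ for all $t$. Generators are computationally unrestricted. Appendix A states the three outside theorems that we use.

### 3.2 Main Definitions and Results

**Definition 3.1 (Randomized generation with replay).** A *randomized generator* $\mathcal G$ draws a seed $\omega$ and runs a deterministic generator $\mathcal G_\omega$, whose outputs are measurable in $\omega$. An *adversary for $K$* chooses $x_t$ as a function of $o_1,\dots,o_{t-1}$, in such a way that the stream is always an enumeration with replay for $K$.

The *guarantee* of $\mathcal G$ on $\mathcal H$ is the infimum of its success probability over all $K\in\mathcal H$ and all adversaries for $K$. The supremum of all guarantees is denoted $p(\mathcal H)$.

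Thus the target is fixed before the seed is drawn. Our lower bounds use adversaries that see only the outputs. Our positive results hold even if the entire seed is revealed once the target is fixed.

**Definition 3.2 (Shattering).** The class $\mathcal H$ *shatters* a finite set $P$ if every subset of $P$ equals $K\cap P$ for some $K\in\mathcal H$. It shatters an infinite set if it shatters all finite subsets of that set.

A class of finite VC dimension shatters no infinite set. The same is true of some classes of infinite VC dimension.

> **Contribution 1.** If $\mathcal H$ is generatable and shatters no infinite set, then $p(\mathcal H)=1$ (Theorem 4.2). The separating class of RVS also has $p(\mathcal H)=1$ (Section 4.1).

> **Contribution 2.** There is a generatable class with $p(\mathcal H)=0$ (Theorem 5.1). Consequently, the shattering hypothesis is optimal in a precise sense (Corollary 5.5).

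> **Contribution 3.** A generatable class of VC dimension at most $15$ admits guarantee $1$, but only guarantee $0$ with finitely many coin flips (Theorem 6.1). A generatable class of VC dimension at most $4$ does not admit guarantee $1$ (Theorem 6.5).

## 4 Randomized Generation in the Limit with Replay

Let $\mathcal H$ be generatable. By Theorem A.1, there are finite *witnesses* $T(K)\subseteq K$ such that
$$\operatorname{core}(S)=\bigcap\{K\in\mathcal H: T(K)\subseteq S\subseteq K\}$$
is infinite for every finite $S$. The intersection of an empty family is $\mathcal X$. A generator therefore succeeds if it eventually holds samples $S_t$ with $T(K)\subseteq S_t\subseteq K$ and outputs unseen elements of $\operatorname{core}(S_t)$.

### 4.1 A Generator for Classes with Bounded Witnesses

**Proposition 4.1.** For every $\gamma\in(0,1)$, some randomized generator succeeds under replay on each $K\in\mathcal H$ with probability at least $(1-\gamma)^{|T(K)|}$.

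*Proof.* Color each element of $\mathcal X$ green independently with probability $\gamma$. Almost surely, each of the countably many cores has infinitely many green elements. Let $S_t$ be the set of non-green examples, and output an unseen green element of $\operatorname{core}(S_t)$. All replays are green, so $S_t\subseteq K$. If $T(K)$ has no green element, then eventually $T(K)\subseteq S_t$. ∎

This already handles the separating class of RVS. Its domain is $\mathbb Z$ together with markers $*^1,*^2,\dots$, and one of its languages is the set of all markers. Every other language contains exactly the markers $*^1,\dots,*^b$ for some $b\ge0$, and is of one of two kinds:

- it contains $b$ and all integers above some $j>b$; or
- it omits $b$ and contains all integers below $b$.

Give the marker language the empty witness. Give the two kinds the witnesses $\{*^b,b,j+1\}$ and $\{*^b,b-1\}$, dropping $*^b$ when $b=0$.

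If $S$ contains no integer, only the marker language enters its core. Otherwise $S$ determines $b$, and whether $b\in S$ determines the kind. The core then contains all integers above $\max(S\cap\mathbb Z)$ or all integers below $b$. The witnesses are therefore valid, and letting $\gamma\to0$ gives $p(\mathcal H)=1$.

### 4.2 A Generator for Classes That Shatter No Infinite Set

When witness sizes are unbounded, Proposition 4.1 gives no uniform guarantee. We now recover the information that it discards.

**Theorem 4.2.** Suppose that $\mathcal H$ is generatable and shatters no infinite set. For every $\delta>0$, some randomized generator has guarantee at least $1-\delta$ on $\mathcal H$.

We give each green element a *twin* that the generator never outputs, and accept the green element as evidence exactly when its twin appears. Say that $K$ *splits* a pair if it contains exactly one of its members.

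**Lemma 4.3 (Twins).** Suppose that $\mathcal H$ shatters no infinite set. For every infinite $A\subseteq\mathcal X$ and $\varepsilon>0$, there is a finitely supported distribution on ordered pairs of distinct elements of $A$ such that each $K\in\mathcal H$ splits the pair with probability at most $\varepsilon$.

*Proof.* Let $\Omega$ be the closure of $\mathcal H$ in the compact space $\{0,1\}^{\mathcal X}$. List $A$ without repetition as $a_1,a_2,\dots$, and put $f_n(L)=\mathbf 1[a_n\in L]$ for $L\in\Omega$. Every finite pattern attained in $\Omega$ is attained in $\mathcal H$, so no subsequence of $(f_n)$ is independent. By Theorem A.2, we may pass to a subsequence that converges at every point of $\Omega$.

The continuous functions $g_n=|f_{2n-1}-f_{2n}|$ are uniformly bounded and tend to zero pointwise. By Theorem A.3, some finite convex combination $\sum_n\lambda_ng_n$ is at most $\varepsilon$ on $\Omega$. Choose $(a_{2n-1},a_{2n})$ with probability $\lambda_n$. ∎

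For VC dimension $d$, the bounded-alternation argument from model theory gives an elementary proof. Order $A$ as a sequence. By Ramsey's theorem, it has an infinite subsequence whose increasing $(d+1)$-tuples all omit the same pattern. Group this subsequence into disjoint consecutive pairs. A language splitting $d+1$ pairs would realize the omitted pattern on suitable representatives. Hence the uniform distribution on any $m\ge d/\varepsilon$ of the pairs suffices.

Now fix a list $A_1,A_2,\dots$ of cores in which every core occurs infinitely often. Recursively, remove from $A_n$ the finitely many elements used by $\mu_1,\dots,\mu_{n-1}$. Apply Lemma 4.3 to the remainder with $\varepsilon=\delta2^{-n}$, and call the resulting distribution $\mu_n$.

> **Algorithm 1 (Twin watermark).** Draw $(u_n,v_n)\sim\mu_n$ for every $n$, and let $\Gamma=\{u_1,u_2,\dots\}$. In round $t$:
>
> 1. Set $S_t=(\{x_1,\dots,x_t\}\setminus\Gamma)\cup\{u_n:v_n\in\{x_1,\dots,x_t\}\}$.
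> 2. Output the first unseen element of $\operatorname{core}(S_t)\cap\Gamma$, in a fixed ordering of $\mathcal X$.

*Proof of Theorem 4.2.* The pairs are disjoint. Thus $S_t$ is finite, no $v_n$ lies in $\Gamma$, and $\Gamma$ meets every core in an infinite set. In particular, the algorithm is well defined.

Fix $K$. With probability at least $1-\delta$, it splits none of the pairs. Assume this event, and consider any enumeration with replay.

All outputs lie in $\Gamma$, so every example outside $\Gamma$ lies in $K$. If $v_n$ appears, then $v_n\in K$ and hence $u_n\in K$. Therefore $S_t\subseteq K$ for all $t$.

Conversely, every element of $K\setminus\Gamma$ eventually appears, as does $v_n$ whenever $u_n\in K$. Hence $S_t$ increases to $K$. Once it contains $T(K)$, all outputs are valid and unseen. ∎

## 5 A Separation That Survives Randomization

**Theorem 5.1.** There is a generatable class $\mathcal H_{\rm count}$ with $p(\mathcal H_{\rm count})=0$. That is, for every randomized generator and every $\varepsilon>0$, some target and replay adversary reduce its success probability below $\varepsilon$.

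The conclusion is the strongest possible, since Proposition 4.1 gives positive success probability on each individual target.

Let $\mathcal X=\mathbb N\times\mathbb N_0\times\mathbb N$. The *level* of $(\ell,j,n)$ is $\ell$. Write $\mathcal X_\ell$ for the set of points at level $\ell$, and define the *row* $R_{\ell,j}=\{(\ell,j,n):n\in\mathbb N\}$. A language $K$ belongs to $\mathcal H_{\rm count}$ if, for some $\ell$ and $j$:

- $K$ has no points above level $\ell$;
- $K$ has exactly $j$ points below level $\ell$; and
- $K$ contains all but finitely many points of $R_{\ell,j}$.

Lemma 5.2 shows that counting the low points suffices to generate. Lemma 5.3 shows that a generator uncertain of the count can do no better than guess a row. Lemma 5.4 uses replay to create that uncertainty.

**Lemma 5.2.** The class $\mathcal H_{\rm count}$ is generatable.

*Proof.* Let $\ell_t$ be the highest level seen, and let $j_t$ be the number of distinct examples below that level. Output an unseen point $(\ell_t,j_t,n)$ with $n\ge t$. On every enumeration, $(\ell_t,j_t)$ eventually equals the target's pair $(\ell,j)$, and $n$ eventually exceeds the finitely many exceptions in its row. ∎

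For a fixed infinite sequence $y$ with range $\operatorname{ran}(y)$, let $W(y)$ be the event that a given generator succeeds on $y$ for the target $\operatorname{ran}(y)$.

**Lemma 5.3 (Guessing a row).** Let $R_1,\dots,R_k$ be disjoint infinite subsets of $Y\subseteq\mathcal X$, and fix a randomized generator with inputs in $Y$. Let $s_i$ be the infimum of $\Pr[W(y)]$ over sequences in $Y$ whose range contains all but finitely many elements of $R_i$. Then $s_1+\dots+s_k\le1$.

*Proof.* Put $U_i=R_1\cup\dots\cup R_i$ and $c_i=s_1+\dots+s_i$. We prove the following statement by induction on $i$.

$(\ast_i)$ For every finite sequence $\rho$ in $Y$, finite set $B$ and $\eta>0$, there are a finite extension $\rho'$ of $\rho$ by elements of $U_i\setminus B$ and a finite set $B'\subseteq U_i\setminus\operatorname{ran}(\rho')$ such that, on input $\rho'$,
$$\Pr\big[o_t\in B'\text{ for some }|\rho|<t\le|\rho'|\big]\ge c_i-\eta.$$

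The case $i=0$ is trivial, and $(\ast_k)$ implies the lemma.

Assume $(\ast_{i-1})$. Start with the sequence $\rho$ and the forbidden set $B$. At stage $r=1,2,\dots$, apply $(\ast_{i-1})$ to the current sequence and forbidden set, with error $1/r$. Add the resulting set $B'_r$ to the forbidden set, and append the $r$-th element of $R_i\setminus B$ to the resulting sequence.

Let $y$ be the limit sequence. Its range contains $R_i\setminus B$. It avoids every $B'_r$, because later additions either avoid the forbidden set or lie outside $U_{i-1}$.

Let $I$ be the event that infinitely many outputs on $y$ lie in $U_{i-1}\setminus\operatorname{ran}(y)$. The stages occupy disjoint sets of rounds, so the reverse Fatou lemma gives $\Pr[I]\ge c_{i-1}$. The event $W(y)$ is disjoint from $I$ and has probability at least $s_i$.

On $I\cup W(y)$, the following holds for all sufficiently large $n$: some output in rounds $|\rho|+1,\dots,n$ lies in $U_i\setminus\{y_1,\dots,y_n\}$. On $I$, use a fixed output in $U_{i-1}\setminus\operatorname{ran}(y)$. On $W(y)$, use $o_n$.

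Hence, for some $n$, this holds with probability at least $c_i-\eta/2$. Take $\rho'=y_{1:n}$ and a sufficiently large finite $B'\subseteq U_i\setminus\operatorname{ran}(\rho')$. ∎

An output that the adversary has not committed to the target can hide one bit of the count. The difficulty is that a generator might produce many such outputs only with small probability. We therefore nearly maximize this probability, and show that a positive guarantee would allow us to increase it further.

**Lemma 5.4.** Every randomized generator has guarantee zero on $\mathcal H_{\rm count}$.

*Proof.* Let $\mathcal G$ have guarantee $p$. An *opening* consists of a nonempty finite set $F$ and a strategy, for a fixed finite number of rounds, that shows only elements of $F$ and earlier outputs. Let $O$ be the random set of outputs during the opening. Define
$$q_m=\sup_{\text{openings}}\Pr[|O\setminus F|\ge m],\qquad q=\lim_{m\to\infty}q_m.$$
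The limit exists because $q_m$ is nonincreasing.

Fix $\eta>0$. Choose $m$ with
$$q_m\le q+\eta,\qquad 2/\sqrt{3m}\le\eta,\qquad e^{-m/6}\le\eta.$$
Since $q_{3m}\ge q$, there are an opening and a finite $B\subseteq\mathcal X\setminus F$ for which
$$E=\{|O\cap B|\ge3m\}$$
has probability at least $q-\eta$. Let $\ell$ exceed all levels in $F\cup B$.

*Step 1: hiding the count.* Draw a uniformly random subset $Z\subseteq B$, independently of the seed $\omega$, and put $V=Z\cup(O\cap B)$. For a sequence $y$ in $\mathcal X_\ell$, consider this run:

1. Play the opening.
2. List $F\cup V$ in a fixed order, repeating a fixed element of $F$ to fill exactly $|F|+|B|$ rounds.
3. In block $i=1,2,\dots$, show $y_i$, and then replay the latest output in each of $m$ rounds.

The run depends only on $(\omega,V)$ and $y$. Keeping only the outputs made in the rounds where the $y_i$ are shown defines a randomized generator with seed $(\omega,V)$.

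Apply Lemma 5.3 to this generator and the rows $R_{\ell,j}$ with $|F|\le j\le|F|+|B|$. We obtain fixed sequences $y^j$ in $\mathcal X_\ell$, each containing all but finitely many points of its row, whose success events $W_j$ satisfy $\sum_j\Pr[W_j]\le2$. Each $W_j$ is determined by $(\omega,V)$.

Put $J=|F|+|Z|$ and use $y=y^J$. For each fixed $Z$, the run is a legal adversary for
$$K_Z=F\cup Z\cup\operatorname{ran}(y^J)\in\mathcal H_{\rm count},$$
because the elements of $V\setminus Z$ are replays. The event $W$ that $\mathcal G$ succeeds therefore has probability at least $p$. Since all of $F\cup Z$ has been shown before the blocks begin, $W$ implies $W_J$.

Given $(\omega,V)$, the set $Z\setminus O$ is determined and $Z\cap O$ is a uniform subset of $O\cap B$. Every atom of $\operatorname{Bin}(n,1/2)$ is at most $1/\sqrt n$. Thus, on $E$, each value of $J$ has conditional probability at most $1/\sqrt{3m}$. It follows that
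$$\Pr[W\cap E]\le\sum_j\Pr[W_j\cap E\cap\{J=j\}]\le\frac{2}{\sqrt{3m}}\le\eta.$$
Hence $\Pr[W\setminus E]\ge p-\eta$.

*Step 2: a better opening.* Stop the run after block $i$. For each fixed $Z$, this is an opening with finite set $F'=F\cup Z\cup\{y_1,\dots,y_i\}$. Let $O'$ be its set of outputs.

On $W$, for all large $i$, the $m$ outputs replayed in block $i$ are unseen when produced. They are therefore distinct and outside $F'$. Fixing a large enough $i$ gives
$$\Pr[E^c\text{ and }|O'\setminus F'|\ge m]\ge p-2\eta.$$

On $E$, the set $O'\setminus F'$ contains $(O\cap B)\setminus Z$. By Hoeffding's inequality, the latter has fewer than $m$ elements with conditional probability at most $e^{-m/6}$. Therefore
$$\Pr[E\text{ and }|O'\setminus F'|\ge m]\ge q-2\eta.$$

Adding these bounds and fixing the best value of $Z$ gives $q+\eta\ge q_m\ge p+q-4\eta$. Thus $p\le5\eta$ for every $\eta>0$. ∎

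*Proof of Theorem 5.1.* Combine Lemmas 5.2 and 5.4. ∎

Call a class $\mathcal H'$ on $\mathcal X'$ a *minor* of $\mathcal H$ if, under some injection $\mathcal X'\to\mathcal X$, every finite membership pattern realized by $\mathcal H'$ is realized by $\mathcal H$. Among conditions inherited by minors, the one in Theorem 4.2 is the weakest possible.

**Corollary 5.5.** For any class $\mathcal H$, the following are equivalent:

1. $\mathcal H$ shatters no infinite set.
2. Every generatable minor $\mathcal H'$ has $p(\mathcal H')=1$.
3. Every generatable minor $\mathcal H'$ has $p(\mathcal H')>0$.

*Proof.* Condition 1 passes to minors, so Theorem 4.2 gives 1 ⇒ 2. Clearly 2 ⇒ 3. If $\mathcal H$ shatters an infinite set $A$, any injection into $A$ makes $\mathcal H_{\rm count}$ a minor. Theorem 5.1 then gives 3 ⇒ 1. ∎

## 6 Lower Bounds for Classes of Bounded VC Dimension

Algorithm 1 makes infinitely many random choices and allows a positive failure probability. We show that both features are necessary.

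### 6.1 An Impossibility Result for Finitely Many Coin Flips

**Theorem 6.1.** There is a generatable class $\mathcal H_{\rm queue}$ of VC dimension at most $15$ such that:

1. some randomized generator has guarantee $1$ under replay;
2. for any finitely many deterministic generators, there is one target on which each fails for some enumeration with replay;
3. every randomized generator with countably many possible seeds has guarantee $0$.

Part 3 covers every generator that almost surely flips finitely many coins, even with no fixed bound on their number.

The languages record an attack on $N$ generators that take turns. In a turn, the adversary tentatively keeps in the target an element that the current generator has itself output. If that generator then succeeds, the adversary withdraws the element and explains its appearance as a replay.

**States and plays.** A *state* is a sequence $\sigma=(N;e_1,\dots,e_r)$ with a *root* $N\ge1$ and $|\sigma|=r$ moves. Let $n(\sigma)$ be $N$ minus the number of moves equal to $\mathsf{keep}$. If $n(\sigma)=0$, no move is available. Otherwise the available moves are:

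- $\mathsf{keep}$, which has *bit* $0$;
- an *abort*, which has bit $1$. An abort is a strictly increasing map $\pi:\{0,1\}^{n(\sigma)-1}\to\mathbb N$, with words ordered lexicographically.

A *play* is a maximal such sequence, finite or infinite. An *anchor* is a state that has no moves or ends in $\mathsf{keep}$. Every play has finitely many anchors among its prefixes.

**The languages.** The domain is $\mathbb N$. Give the countably many anchors $\tau$ pairwise disjoint infinite *columns* $C_\tau\subseteq\mathbb N$, with all elements of $C_\tau$ larger than the root of $\tau$.

For $n(\sigma)\ge1$, let $D_\sigma$ be the union of the columns of anchors that equal or extend $\sigma\cdot\mathsf{keep}$. Let $d_\sigma(i)$ be its $i$-th smallest element. The *tokens* of an abort $\pi$ at $\sigma$ are the elements $d_\sigma(\pi(w))$.

For a play $b$ with root $N$, the language $K_b$ is the union of these parts:

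- **(P1)** The set $[N]$.
- **(P2)** The full column of the last anchor on $b$, and $C_\tau\cap[\,|\tau'|\,]$ for every other anchor $\tau$ on $b$, where $\tau'$ is the next anchor.
- **(P3)** For each abort $\pi$ that $b$ makes at a state $\sigma$, the set $\{d_\sigma(i):i\le\pi(w)-c\}$. Here $w\in\{0,1\}^{n(\sigma)-1}$ followed by $c\in\{0,1\}$ lists the bits of the next $n(\sigma)$ moves.

The moves in (P3) exist, since the play can end only after $n(\sigma)$ more keeps. The sets $[N]$, $C_\tau$ and $D_\sigma$ used by one play are pairwise disjoint. Indeed, the states $\sigma\cdot\mathsf{keep}$ at its aborts lie off the play and are pairwise incomparable. Let $\mathcal H_{\rm queue}$ consist of all the $K_b$.

**The queue.** Start with a queue of $N$ blank entries. Each move removes the front entry, and an abort then joins the back. The queue at $\sigma$ has length $n(\sigma)$, and an abort is removed by the move that supplies its bit $c$.

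If $|\sigma|\ge N$ and $n(\sigma)\ge1$, the front entry is an abort $\pi$, made at some $\sigma'$, whose word $w$ is now determined. Define the *guard* $g(\sigma)=d_{\sigma'}(\pi(w))$. For every play $b$ extending $\sigma$,
$$g(\sigma)\in K_b\iff b\text{ keeps at }\sigma.\tag{1}$$

Lemma 6.2 constructs the generators, Lemma 6.3 bounds the VC dimension, and Lemma 6.4 carries out the attack.

**Lemma 6.2.** The class $\mathcal H_{\rm queue}$ is generatable, and it admits guarantee $1$ under replay.

*Proof.* Call the column of an anchor $\tau$ with root $N$ *certified* once $g(\sigma)$ has appeared for every prefix $\sigma\cdot\mathsf{keep}$ of $\tau$ with $|\sigma|\ge N$.

Fix $K_b$, and let $\tau^*$ be the last anchor on $b$. By (1), $C_{\tau^*}$ is eventually certified. Apart from finitely many points, $K_b\setminus C_{\tau^*}$ consists of the finite parts (P3) with $|\sigma|\ge N$. A column meeting such a part can be certified only if the invalid element $g(\sigma)$ appears.

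Without replay, find the largest example in a certified column and output an unseen element of that column. If there is no such example, output anything. Invalid guards never appear, so the chosen column is eventually $C_{\tau^*}$.

With replay, number the columns $1,2,\dots$. Color each element of column $i$ green independently with probability $2^{-i}$. Almost surely, every column has infinitely many green and infinitely many non-green elements. Find the largest non-green example in a certified column, and output an unseen green element of that column. If there is no such example, output any green element.

All invalid examples are now green. The invalid guards along $b$ come from different queue entries, so they lie in different columns. By Borel–Cantelli, almost surely only finitely many are green. Hence only finitely many non-green examples outside $C_{\tau^*}$ ever lie in certified columns. The chosen column is again eventually $C_{\tau^*}$. ∎

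**Lemma 6.3.** The VC dimension of $\mathcal H_{\rm queue}$ is at most $15$.

*Proof.* We count the traces on a set $P$ of $r$ points. The anchor of a point is the anchor of its column, if it has one. Let $\mathcal Y$ consist of these anchors and the longest common prefixes of pairs with the same root. This is the closure of at most $r$ nodes of a forest under branching points, so $|\mathcal Y|\le2r-1$.

If no anchor of $P$ has the root $N$ of $b$, then $K_b\cap P=[N]\cap P$. Such plays give at most $r+1$ traces.

For any other play, let $\sigma$ be its longest prefix that is also a prefix of an anchor of $P$. Let $\nu\in\mathcal Y$ be the longest common prefix of the anchors of $P$ that equal or extend $\sigma$. Group the plays by $\nu$ and by whether $\sigma=\nu$. There are at most $2(2r-1)$ groups. Fix one.

The set $Q$ of points whose anchors strictly extend $\sigma$ is the same throughout the group. These points can enter $K_b$ only through (P3) at $\sigma$. Thus $K_b\cap Q$ is an initial segment, in the order of $\mathbb N$, of a fixed set. That set is $Q$ if $\sigma\ne\nu$, and $Q\cap D_\nu$ if $\sigma=\nu$ and $Q\ne\emptyset$. This gives at most $r+1$ possibilities.

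Next let $\beta(b)$ be the bit sequence of $b$, padded with ones if finite. Within the group, the membership of each $x\in P\setminus Q$ depends only on $\beta(b)$ and changes at most three times along the lexicographic order. There are three cases.

- If $x$ has no anchor with root $N$, its membership is constant.
- If its anchor $\tau$ is a prefix of $\sigma$, all plays in the group extend $\tau$. Then $x\in K_b$ exactly when bits $|\tau|+1,\dots,x-1$ are all one. This changes at most once.
- Otherwise its anchor branches from $\nu$ at a proper prefix $\sigma'$ of $\sigma$. All plays in the group agree up to and including their move at $\sigma'$. Membership is impossible unless this move is an abort $\pi$ and $x=d_{\sigma'}(i)$ for some $i$. In that case it means $\pi(w)>i$, or $\pi(w)=i$ and $c=0$. Since $\pi$ is strictly increasing, this changes at most three times.

Each group therefore has at most $(r+1)(3r+1)$ traces. The total is at most $4r(r+1)(3r+1)$, which for $r=16$ equals $53312<2^{16}$. ∎

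Call an element *settled at $\sigma$* if it belongs to $K_b$ for every play $b$ extending $\sigma$. A *position at $\sigma$* consists of deterministic generators $\mathcal G_1,\dots,\mathcal G_{n(\sigma)}$ and finite input sequences $\rho_1,\dots,\rho_{n(\sigma)}$ such that:

- **(I1)** every entry of $\rho_i$ is settled at $\sigma$ or is an earlier output of $\mathcal G_i$;
- **(I2)** if the $i$-th queue entry is an abort, then $\mathcal G_i$ outputs all its tokens while reading $\rho_i$.

**Lemma 6.4.** For every position at $\sigma$, there is a play $b$ extending $\sigma$ such that each $\mathcal G_i$ fails on some enumeration with replay for $K_b$ that extends $\rho_i$.

*Proof.* Use induction on $n=n(\sigma)$. If $n=0$, take $b=\sigma$.

For $n\ge1$, deleting the first generator gives a position at $\sigma\cdot\mathsf{keep}$. By induction, some play $b'$ extending this state defeats $\mathcal G_2,\dots,\mathcal G_n$. If $\mathcal G_1$ also fails on some enumeration with replay for $K_{b'}$ extending $\rho_1$, we are done.

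Otherwise, give $\mathcal G_1$ a *turn*. Extend $\rho_1$ by listing the elements $z_1<z_2<\cdots$ of $K_{b'}$. After each one, insert $2^{n-1}$ rounds that replay the latest output. By (I1), this is an enumeration with replay for $K_{b'}$, so $\mathcal G_1$ succeeds on it.

The set $K_{b'}\setminus D_\sigma$ is finite. Choose $k$ so large that $z_k$ exceeds all its elements and all outputs from the listing of $z_k$ onward are valid and unseen. The $2^{n-1}$ outputs replayed after $z_k$ are then distinct elements of $D_\sigma$ larger than $z_k$. Let $\pi$ be the abort whose tokens are these elements, and let $\rho_1'$ be the stream up to the last of these replays.

**Claim.** The generators $\mathcal G_2,\dots,\mathcal G_n,\mathcal G_1$, with inputs $\rho_2,\dots,\rho_n,\rho_1'$, form a position at $\sigma\cdot\pi$.

Assume the claim for now, and repeat the argument from the new position. If the process stops, it supplies the required play. Otherwise it defines a play $b$ consisting entirely of aborts after $\sigma$, and every generator has infinitely many turns.

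Consider the limit stream of any generator. By (I1), each entry is in $K_b$ or is a replay. Every $x\in K_b$ is settled at all sufficiently long prefixes $\sigma''$ of $b$ and lies outside their sets $D_{\sigma''}$. It is therefore shown in every sufficiently late turn. Thus the stream is an enumeration with replay for $K_b$.

In each turn, the generator outputs the largest token of the new abort. All subsequent bits are one, so (P3) excludes this token from $K_b$. Every generator therefore makes infinitely many mistakes. ∎

*Proof of the claim.* Condition (I2) holds by construction, and settled elements remain settled. It remains to check the listed elements $z\in K_{b'}$ with $z\le z_k$. Fix any play $b$ extending $\sigma\cdot\pi$.

Elements of $[N]$ belong to $K_b$. If $z\in D_\sigma$, then $z$ is smaller than every token of $\pi$, so $z\in K_b$. If $z\in C_\tau$ for an anchor $\tau$ that is a prefix of $\sigma$, then the next anchor on $b$, if any, comes no earlier than on $b'$. Again $z\in K_b$.

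Otherwise, $z$ lies in the part of an earlier abort $\pi'$. Write $w(b)$ and $w(b')$ for its words in (P3).

- If $\pi'$ has left the queue, its part is the same in both languages.
- If $\pi'$ is in the queue but not at the front, its two words first differ at the move made at $\sigma$, and $w(b')<w(b)$. Hence $\pi'(w(b'))\le\pi'(w(b))-1$, so $z\in K_b$.
- If $\pi'$ is at the front, the two parts differ only in $g(\sigma)$. By (I2), $\mathcal G_1$ already output this token on $\rho_1$, so showing it is a legal replay.

This proves (I1). ∎

*Proof of Theorem 6.1.* Lemmas 6.2 and 6.3 give generatability, the VC bound and part 1. Lemma 6.4, applied at a root with empty inputs, gives part 2.

For part 3, the adversary must work without seeing the seed. Choose finitely many seeds of total probability at least $1-\varepsilon$. Choose a finite input $\rho$ that maximizes the number of different output sequences produced by these seeds. By maximality, seeds that agree on $\rho$ agree on all its extensions.

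Take one representative generator for each output sequence. Choose $N$ at least as large as their number and as every entry of $\rho$, and repeat representatives to obtain $N$ generators. With all inputs equal to $\rho$, they form a position at the root $N$. Let $b$ be given by Lemma 6.4.

The adversary for $K_b$ shows $\rho$ and identifies the representative from the outputs. It then follows that representative's failing stream. If the outputs match no representative, or later depart from the chosen one, it simply lists $K_b$. Every selected seed fails, so the success probability is at most $\varepsilon$. ∎

### 6.2 An Impossibility Result for Almost-Sure Generation

**Theorem 6.5.** There is a generatable class of VC dimension at most $4$ on which no randomized generator has guarantee $1$ under replay.

*Proof.* The domain consists of markers $\mathbb N$ and, for each pair $c=(n,z)$ with $1\le n<z$, disjoint copies $A_c$ of $\mathbb N$ and $B_c$ of $\{0,1\}^*$. Let $A_c[k]$ be the first $k$ elements of $A_c$. For an infinite binary word $\beta$, let $B_c(\beta)$ be its set of finite prefixes in $B_c$. The class consists of the marker language $\mathbb N$ and the languages
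$$K_{c,\beta}=[n]\cup A_c\cup B_c(\beta)\qquad(\beta\text{ arbitrary}),$$
$$L_{c,\beta,k}=[n]\cup\{z\}\cup A_c[k]\cup B_c(\beta)\qquad(\beta\text{ eventually zero},\ k\ge1).$$

No three increasing markers have the pattern $(0,1,1)$. No pair in $\bigcup_cA_c$ or in $\bigcup_cB_c$ is shattered. The VC dimension is therefore at most $2+1+1$.

To generate without replay, output unseen markers until a non-marker reveals $c$. Afterwards, output unseen elements of $A_c$ unless $z$ has appeared. If it has, output $w0\in B_c$, where $w$ is the longest word seen, or the empty word if none has been seen. This succeeds on each kind of language.

Suppose that $\mathcal G$ has guarantee $1$ under replay. It succeeds almost surely on the marker stream $1,2,\dots$. Hence there are $n<z$ for which $E=\{\mathcal G_\omega(1,\dots,n)=z\}$ has positive probability. Put $c=(n,z)$.

We build a fixed stream starting with $1,\dots,n,z$. Let $w_1$ be empty. At stage $k$, all words shown so far are prefixes of $w_k$. Append $A_c[k]$, followed by the prefixes of $w_k0^\infty$ in order of length.

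Continued forever, this would enumerate $L_{c,w_k0^\infty,k}$, and $\mathcal G$ would succeed almost surely. Thus, for some $r$, the output after $w_k0^r$ is shown has the form $w_k0^{r'}$ with $r'>r$, with probability at least $1/2$ given $E$. End the stage there, and set $w_{k+1}=w_k0^r1$.

Let $\beta$ be the limit of the $w_k$. The stream lists $K_{c,\beta}\cup\{z\}$. Following it, but replacing $z$ by $1$ if $o_n\ne z$, is a legal adversary for $K_{c,\beta}$. Given $E$, each stage ends with an invalid output with probability at least $1/2$. By the reverse Fatou lemma, $\mathcal G$ fails with probability at least $\Pr[E]/2>0$, a contradiction. ∎

## 7 Discussion and Open Questions

The results bear on two defenses against model collapse.

- *Watermarking.* Discarding watermarked text also discards true information. Algorithm 1 recovers that information from unwatermarked twins. It needs no record of its outputs, and its seed may be made public once the target is fixed.
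- *Random sampling.* Randomness removes the known separation and protects every generatable class of finite VC dimension. It gives no worst-case protection on $\mathcal H_{\rm count}$, where each uncommitted output can hide an independent bit of the target.

Several questions remain. Corollary 5.5 concerns all minors of a class, and an individual class can shatter an infinite set while having $p(\mathcal H)=1$, as the RVS class does. We do not characterize the individual classes with this property. We have not optimized the constants $15$ and $4$, and we do not know when twins can be found effectively. Randomized non-uniform and proper generation with replay are not treated here.

## A Relevant Background

These results are used for the positive results in Section 4. The proofs of Theorems 5.1, 6.1 and 6.5 do not depend on them.

**Theorem A.1 (Li, Han, Jiang and Gao, 2026, Theorem 2.3).** A class $\mathcal H$ of infinite subsets of a countable domain is generatable if and only if there are finite sets $T(K)\subseteq K$, for $K\in\mathcal H$, with the following property. For every finite $S$, the family $\{K\in\mathcal H:T(K)\subseteq S\subseteq K\}$ is empty or has infinite intersection.

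**Theorem A.2 (Rosenthal, 1974).** Every sequence of $\{0,1\}$-valued functions on a set $\Omega$ has a subsequence that either converges at every point of $\Omega$ or is *independent*. Independence means that every assignment of binary values to finitely many of its terms is attained at some point of $\Omega$.

**Theorem A.3 (Mazur's lemma for continuous functions).** Let $\Omega$ be a compact Hausdorff space. Suppose that $g_1,g_2,\dots$ are uniformly bounded continuous real functions on $\Omega$ that tend to zero pointwise. For every $\varepsilon>0$, some finite convex combination of them has supremum norm at most $\varepsilon$.

Indeed, the Riesz representation theorem and dominated convergence show that $g_n\to0$ weakly in $C(\Omega)$. Mazur's lemma (Rudin, 1991, Theorem 3.13) then applies.
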